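\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newcommand{\M}{{\mathcal M}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\h}{{\mathsf H}}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\title{Robust port-Hamiltonian descriptor representations of strictly passive systems: a sharp logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how robust a descriptor realization of a given strictly passive transfer function of degree $n$ can be. Robustness is measured by the smallest complex perturbation of the coefficients $A,B,C,D$, relative to their joint norm, that destroys strict passivity. The matrix $E$ is kept fixed or is perturbed multiplicatively. We show that the best radius over realizations of all orders is determined, up to a factor $O(\log 2n)$, by two frequency-domain quantities: the angle through which the frequency axis can be rotated without loss of passivity, and the geometric mean of the two passivity indices. The spread of the time scales, which limits every standard state-space realization, does not enter. The logarithm cannot be removed, even for real scalar transfer functions. The lower bound is achieved by port-Hamiltonian realizations built from a common solution of two rotated Kalman-Yakubovich-Popov inequalities. For symmetric transfer functions this construction approaches the optimum within a factor $15$. Without symmetry, it does so among all radii certified by a single quadratic storage function.
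\end{abstract}

\section{Introduction}

We study linear time-invariant \emph{descriptor systems}
\begin{equation}\label{sys}
\begin{array}{rcl} E\dot x&=&Ax+Bu,\\ y&=&Cx+Du,\end{array}
\end{equation}
with $E,A\in\C^{N\times N}$, $B\in\C^{N\times m}$, $C\in\C^{m\times N}$ and $D\in\C^{m\times m}$. The matrix $E$ may be singular. We write $\M=\{E,A,B,C,D\}$ and call $\M$ a realization of order $N$ of the transfer function $\T(s)=D+C(sE-A)^{-1}B$. It is \emph{standard} if $E=I$.

Different realizations of one passive transfer function tolerate very different errors in their coefficients. This tolerance is measured by the passivity radius \cite{OveV05}. Beattie, Mehrmann and Van Dooren \cite{BeaMV19} proposed to make it large by passing to a port-Hamiltonian (pH) realization associated with a well-chosen solution of the Kalman-Yakubovich-Popov (KYP) linear matrix inequality (LMI). Among their open questions they singled out the case of descriptor form. Mehrmann and Van Dooren \cite{MehV20} then found the optimum among standard realizations. It is attained in pH form, and it is determined by the largest shift $\tau$ for which $\T(s-\tau)-\tau I$ remains passive. Port-Hamiltonian descriptor systems are treated in \cite{BeaMXZ18}, and stability radii of dissipative Hamiltonian descriptor systems in \cite{BenMPS26}. The work closest to ours is that of Benner, Prajapati and Van Dooren \cite{BenPV26}. They extend the passivity radius and its certificates to descriptor models, prove an optimality property of normalized models, and optimize the certificate.

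The descriptor problem differs from the standard one because equations and states can be transformed independently. A mere rescaling then takes the absolute radius of any strictly passive model arbitrarily close to its trivial upper bound, see Section~\ref{sec:other}. We therefore measure perturbations relative to the norm of the coefficients, as in backward error analysis. We keep $E$ fixed and allow complex perturbations of $A,B,C,D$. Multiplicative perturbations of $E$ only change the constants; general additive perturbations of $E$ are not covered. Let $\rho_*$ be the supremum of this relative radius over \emph{all} descriptor realizations of $\T$. To our knowledge, $\rho_*$ has not been characterized before.

Our main result is that $\rho_*$ is governed by rotations of $\T$ instead of shifts. Let $\T$ be strictly passive of McMillan degree $n\ge1$. Let $\theta$ be the angle by which the right half-plane can be widened before $\T(s)+\T(s)^\h$ ceases to be positive definite, and let $\sigma$ be the geometric mean of the input and output passivity indices. Then
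\begin{equation}\label{main}
\min\Big\{\frac{\sin\theta}{9},\ \frac{\sigma}{60\log_2(6n)}\Big\}\ \le\ \rho_*\ \le\ \min\big\{\sin\theta,\ \sqrt2\,\sigma\big\}.
\end{equation}
The lower bound is achieved by a pH realization of order $n+m$ with diagonal $E$. Neither bound involves the number of ports or the spread of the poles. In contrast, the relative radius of a standard realization never exceeds the ratio of the smallest to the largest modulus of a pole. We prove three further statements.
\begin{itemize}
\item The logarithm is necessary. There are real scalar transfer functions with $\theta\ge\pi/4$ and $\sigma=1/\sqrt2$ for which every realization, of any order, has radius $O(1/\log 2n)$.
\item If $\sin\theta\,\log_2(6n)/\sigma$ tends to zero, then $\rho_*/\sin\theta$ tends to one.
\item If $\T$ is symmetric, in particular if $m=1$, then bisection on an LMI determines $\rho_*$ within a factor $15$ and yields corresponding pH realizations. For general $\T$ the same holds for the best radius certified by a single quadratic storage function.
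\end{itemize}

The difficulty is that the two directions of rotation give two KYP inequalities, and a robust realization needs a common solution. For systems without ports a common solution costs nothing \cite{ChiG96}. With ports, the question leads to a finite-dimensional relative of Kato's square root problem \cite{Kat61}. The logarithm comes from triangular truncation \cite{KwaP70}, the mechanism that also underlies McIntosh's counterexample \cite{McI72}.

Section~\ref{sec:prelim} fixes the definitions and tools. Section~\ref{sec:lmi} introduces the two rotated inequalities and studies their solvability. Section~\ref{sec:radius} proves \eqref{main} and the near-optimality of pH form. Section~\ref{sec:other} treats other radii, and Section~\ref{sec:example} contains the example that forces the logarithm. Open questions are listed in Section~\ref{sec:conclusion}.

\section{Passivity and port-Hamiltonian descriptor systems}\label{sec:prelim}

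We write $Z^\h$ and $Z^\tp$ for the conjugate transpose and the transpose, and $\sym Z=\frac12(Z+Z^\h)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$, with inner product $\langle Y,U\rangle=\tr(U^\h Y)$. With \eqref{sys} we associate
\[
M:=\mat{-A&-B\\ C&D},\qquad \hat E:=\mat{E&0\\0&0}.
\]
If $sE-A$ is invertible, then
\begin{equation}\label{pencil}
(s\hat E+M)\mat{x\\u}=\mat{0\\y}\quad\Longleftrightarrow\quad x=(sE-A)^{-1}Bu,\quad y=\T(s)u.
\end{equation}

\subsection{Strictly passive systems}

\begin{definition}
The model $\M$ is \emph{strictly passive} if, on the half-plane $\re s\ge0$, the inverse $(sE-A)^{-1}$ exists and is bounded, and $\sym\T(s)\ge\delta I$ for some $\delta>0$. A rational function $\T$ is strictly passive if it has a strictly passive realization.
\end{definition}

Equivalently, $\T$ is proper, its poles lie in the open left half-plane, and $\sym\T(\imath\omega)>0$ for all $\omega\in\mathbb R\cup\{\infty\}$. Throughout the paper $\T$ is such a function, of degree $n\ge1$, and
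\[
L:=\log_2(6n)>5/2 .
\]
The input and output \emph{passivity indices} and their geometric mean are
\[
\alpha:=\inf_{\omega\in\mathbb R}\lambda_{\min}\big(\sym\T(\imath\omega)\big),\quad
\beta:=\inf_{\omega\in\mathbb R}\lambda_{\min}\big(\sym\T(\imath\omega)^{-1}\big),\quad
\sigma:=\sqrt{\alpha\beta}.
\]
For $y=\T(\imath\omega)u$, the number $\re u^\h y\le\|u\|\|y\|$ dominates both $\alpha\|u\|^2$ and $\beta\|y\|^2$. Hence $0<\sigma\le1$. For $0\le\varphi<\pi/2$ let $\Sigma_\varphi$ be the closed sector $|\arg s|\le\pi/2+\varphi$, including $s=0$. The \emph{rotation margin} is
\[
\theta:=\sup\{\varphi\in[0,\pi/2)\mid \T\text{ has no pole and }\sym\T>0\text{ on }\Sigma_\varphi\}.
\]
It is positive by compactness on the Riemann sphere.

\subsection{Port-Hamiltonian systems and passivity radii}

Let $\M+\Delta$ denote the model with the same $E$ and with $M$ replaced by $M+\Delta$, where $\Delta$ is a complex matrix.

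\begin{definition}
The \emph{relative passivity radius} of a strictly passive model is
\[
\rho_\M:=\inf\{\|\Delta\|/\|M\|\mid \M+\Delta\text{ is not strictly passive}\}.
\]
A \emph{certificate} is a matrix $X\in\C^{N\times N}$ with $X^\h E=E^\h X\ge0$ and $\sym(\hat X^\h M)>0$, where $\hat X=\diag(X,I_m)$. Its \emph{relative $X$-passivity radius} is
\[
\rho_\M(X):=\inf\{\|\Delta\|/\|M\|\mid \sym(\hat X^\h(M+\Delta))\text{ is not positive definite}\}.
\]
\end{definition}

These are relative versions of the radii in \cite{BeaMV19,BenPV26}. The choice $\Delta=-M$ shows that $\rho_\M\le1$. We call $\M$ a \emph{normalized pH realization} if $E=E^\h\ge0$ and its dissipation matrix $\sym M$ is positive semidefinite.

\begin{lemma}\label{lem:cert}
A model with a certificate $X$ is strictly passive, and $\rho_\M(X)\le\rho_\M$. A normalized pH realization with $\sym M>0$ has
\[
\rho_\M(I)=\lambda_{\min}(\sym M)/\|M\|.
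\]
\end{lemma}
\begin{proof}
If $\sym(\hat X^\h(M+\Delta))\ge\delta I$ with $\delta>0$, then $\sym(\hat X^\h(s\hat E+M+\Delta))\ge\delta I$ for $\re s\ge0$. The leading block shows that the perturbed pencil has an inverse of norm at most $\|X\|/\delta$. By \eqref{pencil}, also $\re u^\h y\ge\delta\|u\|^2$. So $\M+\Delta$ is strictly passive. For $X=I$, definiteness is kept when $\|\Delta\|<\lambda_{\min}(\sym M)$ and is lost for $\Delta=-\lambda_{\min}(\sym M)I$.
\end{proof}

We want to determine the two quantities
\begin{align*}
\rho_*&:=\sup\{\rho_\M\mid \M\text{ is a strictly passive realization of }\T\},\\
\rho_{\rm pH}&:=\sup\{\rho_\M(I)\mid \M\text{ is a normalized pH realization of }\T,\ \sym M>0\}.
\end{align*}
The order is unrestricted in both, and $\rho_{\rm pH}\le\rho_*$ by Lemma~\ref{lem:cert}.

\subsection{Transfer functions with a matrix argument}

Let $\Gamma\in\C^{k\times k}$ have no eigenvalue at a pole of $\T$. Define a linear operator $\T[\Gamma]$ on $\C^{m\times k}$ by
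\[
\T[\Gamma]U:=\frac1{2\pi\imath}\oint\T(s)\,U\,(sI-\Gamma)^{-1}\,ds ,
\]
where the contour consists of small circles around the eigenvalues of $\Gamma$. Suppose that $\M$ realizes $\T$ and that $sE-A$ is invertible at these eigenvalues. The same integral with $(sE-A)^{-1}B$ in place of $\T(s)$ gives the unique $V$ with
\begin{equation}\label{sylv}
EV\Gamma=AV+BU,\qquad\text{and then}\qquad \T[\Gamma]U=CV+DU .
\end{equation}
The definition also gives
\begin{equation}\label{rules}
\T[P^{-1}\Gamma P](UP)=(\T[\Gamma]U)P,\qquad \T[\Gamma]^\tp=\T^\tp[\Gamma^\tp].
\end{equation}
Here operators are transposed in the standard basis of $\C^{m\times k}$, and $\T^\tp(s)=\T(s)^\tp$.

A \emph{Schur multiplier} is a map $[z_{ij}]\mapsto[h_{ij}z_{ij}]$. Its norm is taken with respect to the spectral norm. We use three classical facts.
\begin{itemize}
\item[(F1)] \emph{Von Neumann's inequality}, in matrix-valued form \cite{Pau02} and after a Cayley transform. Let a proper rational matrix function $\mathcal F$ satisfy $\|\mathcal F(s)\|\le c$ on a closed half-plane that contains the numerical range of $\Gamma$. Then $\|\mathcal F[\Gamma]U\|_F\le c\|U\|_F$.
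\item[(F2)] \emph{Schur's bound} \cite{Pau02}. If $h_{ij}$ is the inner product of Hilbert space vectors $v_j$ and $w_i$, then the Schur multiplier $[h_{ij}]$ has norm at most $\max_i\|w_i\|\max_j\|v_j\|$.
\item[(F3)] \emph{The S-lemma} \cite{BoyEFB94}. Let $q_0,q_1$ be Hermitian forms on a finite-dimensional space, with $q_1$ positive somewhere. If $q_0\ge0$ wherever $q_1\ge0$, then $q_0\ge\lambda q_1$ for some $\lambda\ge0$.
\end{itemize}

\section{A pair of rotated KYP inequalities}\label{sec:lmi}

In this section $\{I,A,B,C,D\}$ is a minimal standard realization of $\T$. For $\gamma>0$ put
\[
e_\gamma(U,Y):=\gamma\|U\|_F^2+\gamma^{-1}\|Y\|_F^2 .
\]
For Hermitian $X$ and $\zeta\in\C$, the KYP matrix of $\{I,\zeta A,\zeta B,C,D\}$ is
\[
W_\zeta(X):=\mat{-\zeta XA-\bar\zeta A^\h X&C^\h-\zeta XB\\ C-\bar\zeta B^\h X&D+D^\h}.
\]
Given $0<\varepsilon\le\kappa$, we look for $X=X^\h$ and $\gamma>0$ such that
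\begin{equation}\label{lmi}
W_\zeta(X)>2\kappa\left(\gamma\mat{0&0\\0&I_m}+\frac1\gamma\mat{C^\h\\D^\h}\mat{C&D}\right)\quad\text{for both }\zeta=1\pm\imath\varepsilon .
\end{equation}
With $f=Ax+Bu$ and $y=Cx+Du$, this says that for all $(x,u)\ne0$,
\begin{equation}\label{form}
\re u^\h y-\re x^\h Xf>\varepsilon\,|\im x^\h Xf|+\kappa\,e_\gamma(u,y).
\end{equation}
Solvability is preserved when $\varepsilon$ or $\kappa$ is decreased. It does not depend on the minimal realization, nor on a positive scalar factor in $\T$. We define
\[
\xi:=\sup\{\varepsilon>0\mid \eqref{lmi}\text{ is solvable with }\kappa=\varepsilon\}.
\]
A Schur complement turns \eqref{lmi} into an LMI in $(X,\gamma)$, so $\xi$ can be computed by bisection.

\subsection{From a common solution to a realization}

\begin{theorem}\label{thm:construct}
Let \eqref{lmi} be solvable with $0<\varepsilon\le\kappa$. Then $\T$ has a normalized pH realization $\M$ of order $n+m$ of the form
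\begin{equation}\label{ph}
\begin{array}{rcl}E\dot x&=&(J-dI)x+Gu,\\ y&=&G^\h x+du,\end{array}
\end{equation}
with $E\ge0$ diagonal, $J=-J^\h$ and $d>0$, such that
\[
\rho_\M(I)\ge(1/\varepsilon+2/\kappa)^{-1}.
\]
If $\T$ is real, then $\M$ can be chosen real. In particular, $\rho_{\rm pH}\ge\xi/3$.
\end{theorem}
\begin{proof}
Setting $u=0$ in \eqref{form} gives $\sym(XA)<0$. Since $A$ is asymptotically stable, $X>0$. Setting $x=0$ gives $\kappa<1/2$. Put $d:=\kappa\gamma/2\le\gamma/4$ and
\[
E_0:=\mat{X&0\\0&0},\quad G_0:=\mat{C^\h\\ D^\h-dI},\quad
N_0:=\mat{-XA&-XB\\0&0}+G_0\mat{0&I_m}.
\]
For the vector $z$ with components $x,u$ we have $G_0^\h z=y-du$ and $z^\h N_0z=-x^\h Xf+(y-du)^\h u$. By \eqref{form}, the matrix $R_0:=\sym N_0$ satisfies
\[
z^\h R_0z>\varepsilon|\im x^\h Xf|+d\|u\|^2+(\kappa/\gamma)\|y\|^2\qquad(z\ne0).
\]
The last two terms sum to at least $\sqrt2\kappa\|u\|\|y\|\ge\varepsilon\|u\|\|y\|$. Together with the Cauchy-Schwarz inequality this gives
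\begin{equation}\label{twobounds}
|\im z^\h N_0z|\le\varepsilon^{-1}z^\h R_0z,\qquad \|G_0^\h z\|^2\le(d+\gamma/\kappa)\,z^\h R_0z .
\end{equation}
As $R_0>0$, the matrix $sE_0+N_0$ is invertible for $\re s\ge0$. For $x=(sI-A)^{-1}Bu$ we find $(sE_0+N_0)z=G_0u$. Therefore
\[
G_0^\h(sE_0+N_0)^{-1}G_0=\T(s)-dI .
\]

Choose $T$ such that $T^\h R_0T=dI$ and $E:=T^\h E_0T$ is diagonal. Put $J:=dI-T^\h N_0T$ and $G:=T^\h G_0$. Then $J=-J^\h$ and \eqref{ph} realizes $\T$. By \eqref{twobounds}, $\|J\|\le d/\varepsilon$ and $\|G\|^2\le d^2+\gamma^2/2\le(3\gamma/4)^2$. The matrix $M$ of \eqref{ph} thus has $\sym M=dI$ and
\[
\|M\|\le d+d/\varepsilon+3\gamma/4\le d/\varepsilon+\gamma=d\,(1/\varepsilon+2/\kappa).
\]
Now apply Lemma~\ref{lem:cert}. For real data, complex conjugation exchanges the two inequalities in \eqref{lmi}. So $X$ can be replaced by $\frac12(X+\bar X)$, and the construction is then real.
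\end{proof}

\subsection{A test for solvability}

The classical KYP lemma tests $\T$ at scalar frequencies. For the pair \eqref{lmi} we test it at matrix frequencies. Let $\mathbb G_\varepsilon$ be the set of square matrices, of any size, of the form
\begin{equation}\label{class}
\Gamma=\imath\Omega\Theta^{-1},\qquad \Theta=I+\imath\varepsilon H,\qquad H=H^\h,\quad\|H\|\le1,
\end{equation}
where $\Omega$ is real, diagonal and invertible, with at most $2n+1$ distinct diagonal entries. Note that $\|\Theta^{\pm1}-I\|\le\varepsilon$. Moreover,
\begin{equation}\label{bisector}
g\ne0,\quad \re(\lambda\,g^\h\Theta g)=0\qquad\Longrightarrow\qquad|\re\lambda|\le\varepsilon|\im\lambda| .
\end{equation}
Applied to $\imath\Omega g=\lambda\Theta g$, this shows that the eigenvalues of $\Gamma$ lie in $\Sigma_{\arctan\varepsilon}$. The proof of the next lemma follows the pattern of Rantzer's proof of the KYP lemma \cite{Ran96}.

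\begin{lemma}\label{lem:test}
Let $0<\varepsilon\le\kappa<\kappa'$ and $\gamma>0$. Suppose that $\T$ has no pole in $\Sigma_{\arctan\varepsilon}$, and that
\begin{equation}\label{test}
\re\langle Y,U\rangle\ge\kappa'e_\gamma(U,Y)\qquad\text{whenever }\Gamma\in\mathbb G_\varepsilon\text{ and }Y=\T[\Gamma]U .
\end{equation}
Then \eqref{lmi} has a solution $X$ for this $\gamma$.
\end{lemma}
\begin{proof}
Let $F_\pm(X)$ be the difference of the two sides of \eqref{lmi} for $\zeta=1\pm\imath\varepsilon$. Suppose that there is no solution. By separation of convex sets there are $Z_\pm\ge0$, not both zero, with
\[
\tr(Z_+F_+(X))+\tr(Z_-F_-(X))\le0\qquad\text{for all }X=X^\h .
\]
Write $[\,Z_+^{1/2}\ \ Z_-^{1/2}\,]=\mat{V\\U}$, where $V$ has $n$ rows. Put $H=\diag(I,-I)$, $\Theta=I+\imath\varepsilon H$, $F=AV+BU$ and $Y=CV+DU$. The inequality becomes
\[
\re\langle Y,U\rangle-\kappa e_\gamma(U,Y)-\re\tr(XF\Theta V^\h)\le0\qquad\text{for all }X=X^\h .
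\]
Hence $F\Theta V^\h$ is skew-Hermitian, and
\begin{equation}\label{violate}
\re\langle Y,U\rangle\le\kappa e_\gamma(U,Y).
\end{equation}

It follows that $(V+F\Theta)(V+F\Theta)^\h=(V-F\Theta)(V-F\Theta)^\h$. So $V-F\Theta=(V+F\Theta)Q$ for a unitary $Q$. The rows of $V$ and $F\Theta$ span a space of dimension at most $2n$, and we choose $Q$ to be the identity on its orthogonal complement. Then $Q$ has at most $2n+1$ distinct eigenvalues. We may assume that $Q$ is diagonal, since a unitary change of columns preserves \eqref{violate} and replaces $H$ by another Hermitian contraction. We have obtained
\begin{equation}\label{gensylv}
V(I-Q)=(AV+BU)\,\Theta(I+Q).
\end{equation}

For given $U$ and any unitary $Q$, equation \eqref{gensylv} has exactly one solution $V$. Indeed, by triangularizing $A$ it suffices to show that $I-Q-\lambda\Theta(I+Q)$ is invertible for each eigenvalue $\lambda$ of $A$. If $z\ne0$ were in its kernel, then $g=(I+Q)z\ne0$, and $\lambda g^\h\Theta g=z^\h(Q^\h-Q)z$ would be purely imaginary. By \eqref{bisector}, the pole $\lambda$ of $\T$ would lie in $\Sigma_{\arctan\varepsilon}$, which is excluded.

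In particular $U\ne0$, because otherwise $V=0$ and $Z_\pm=0$. Now keep $U$ and replace $Q$ by $Q_t=e^{\imath t}Q$. The solution $V_t$ of \eqref{gensylv} tends to $V$ as $t\to0$. For small $t\ne0$, neither $1$ nor $-1$ is an eigenvalue of $Q_t$, so that
\[
\Gamma_t:=(I-Q_t)(I+Q_t)^{-1}\Theta^{-1}\in\mathbb G_\varepsilon,\qquad V_t\Gamma_t=AV_t+BU .
\]
By \eqref{sylv}, $\T[\Gamma_t]U=CV_t+DU\to Y$. Passing to the limit in \eqref{test} contradicts \eqref{violate}.
\end{proof}

\subsection{Decoupling the matrix frequencies}

The eigenvalues of $\Gamma\in\mathbb G_\varepsilon$ are close in angle to the imaginary axis. Its numerical range need not be, because the entries of $\Omega$ may differ in sign and by many orders of magnitude. We now repair this by a similarity that is almost unitary. The first step is a known type of estimate, see \cite{Dav88,KwaP70}; we include a proof to obtain the constant.

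\begin{lemma}\label{lem:schur}
Let the positive numbers $p_i$ and $q_j$ together take at most $2n+1$ values. Then the Schur multipliers $[p_i/(p_i+q_j)]$ and $[q_j/(p_i+q_j)]$ have norm at most $L$.
\end{lemma}
\begin{proof}
Put $h(p,q)=(p-q)/(p+q)$. We show by induction that $[h(p_i,q_j)]$ has multiplier norm at most $2\lceil\log_2k\rceil$ if there are $k$ values. For $k=1$ it vanishes. For $k>1$, split the values at a threshold $t$ into two groups of at most $\lceil k/2\rceil$ elements. This partitions the rows and the columns. The two diagonal blocks together contribute at most $2\lceil\log_2k\rceil-2$. On the block with $p\ge t\ge q$ we have
\[
h(p,q)=1-\sqrt{t/p}\,\sqrt{q/t}\int_0^\infty\big(\sqrt{2p}\,e^{-pr}\big)\big(\sqrt{2q}\,e^{-qr}\big)\,dr .
\]
By (F2) this block has multiplier norm at most $2$. By antisymmetry, so has the other off-diagonal block. These two blocks share no rows or columns, so together they contribute at most $2$. This completes the induction. The multipliers in the lemma are $\frac12(1\pm h)$, and $\frac12+\lceil\log_2(2n+1)\rceil\le\frac52+\log_2n\le L$.
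\end{proof}

The next proof combines the Riccati equation for an invariant subspace \cite{Ste73} with a smoothed version of the triangular factorization of Gohberg and Krein \cite{GohK70}. It is important that $L$ enters the angle only through the factor $1+3L\varepsilon$.

\begin{lemma}\label{lem:decouple}
Let $L\varepsilon\le1/20$ and $\Gamma\in\mathbb G_\varepsilon$. Then there is an invertible $P$ with
\[
\|PP^\h-I\|\le5L\varepsilon,\qquad P^{-1}\Gamma P=\diag(\imath K_1,-\imath K_2),
\]
where the numerical ranges of $K_1$ and $K_2$ lie in the sector $|\arg z|\le\arcsin\big(\varepsilon(1+3L\varepsilon)\big)$. One of the blocks may be void.
\end{lemma}
\begin{proof}
Write $\Gamma=\imath\Omega(I+\Delta)$ with $\|\Delta\|\le\varepsilon$. After a permutation, $\Omega=\diag(\Omega_1,-\Omega_2)$ with $\Omega_1,\Omega_2>0$. Put
\[
r:=1.1\,L\varepsilon\le0.055,\qquad\varepsilon_1:=\varepsilon\sqrt{1+r^2}\le1.002\,\varepsilon .
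\]

\emph{Step 1: separating the signs.} If $\Omega$ is definite, take $P_0=I$ and go to Step~2. Otherwise define, for $\|Z\|\le r$,
\[
\Delta_1:=\mat{I&0}\Delta\mat{I\\Z},\qquad R(Z):=\mat{-Z&I}\Delta\mat{I\\Z}(I+\Delta_1)^{-1}.
\]
Then $\|\Delta_1\|\le\varepsilon_1$ and $\|R(Z)\|\le\varepsilon(1+r^2)/(1-\varepsilon_1)\le1.1\,\varepsilon$. Direct multiplication gives
\[
\Omega(I+\Delta)\mat{I\\Z}=\mat{\Omega_1\\-\Omega_2(Z+R(Z))}(I+\Delta_1).
\]
The right-hand side equals $\mat{I\\Z}\Omega_1(I+\Delta_1)$ if $\Omega_2Z+Z\Omega_1=-\Omega_2R(Z)$. This equation reads $Z=-\Psi(R(Z))$, where $\Psi$ is the multiplier $[p_i/(p_i+q_j)]$ formed from the entries $p_i$ of $\Omega_2$ and $q_j$ of $\Omega_1$. By Lemma~\ref{lem:schur}, the continuous map $Z\mapsto-\Psi(R(Z))$ sends the ball $\|Z\|\le r$ into itself. Brouwer's theorem gives a solution $Z$.

The same argument for $-\Omega$, with the blocks exchanged, gives $Z'$ and $\Delta_2$ with $\|Z'\|\le r$ and $\|\Delta_2\|\le\varepsilon_1$. The matrix $P_0=\mat{I&Z'\\Z&I}$ satisfies $\|P_0-I\|\le r$ and
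\[
P_0^{-1}\Omega(I+\Delta)P_0=\diag\big(\Omega_1(I+\Delta_1),\,-\Omega_2(I+\Delta_2)\big).
\]

\emph{Step 2: moving a square root across the perturbation.} Let $\Lambda=\Omega_1^{1/2}=\diag(\lambda_i)$. For a matrix $S=[s_{ij}]$ put
\[
S':=\Big[\frac{\lambda_i\,s_{ij}}{\lambda_i+\lambda_j}\Big],\qquad S'':=\Big[\frac{\lambda_j\,s_{ij}}{\lambda_i+\lambda_j}\Big].
\]
Then $S'+S''=S$ and $S'\Lambda=\Lambda S''$. By Lemma~\ref{lem:schur}, $S'$ and $S''$ have norm at most $L\|S\|$. Since $L\varepsilon_1<1$, the linear equation $S=\Delta_1(I-S')$ has a solution with
\[
\|S\|\le\varepsilon_1/(1-L\varepsilon_1)\le1.1\,\varepsilon .
\]
Put $P_1:=I-S'$. Then $\|P_1-I\|\le r$ and $(I+\Delta_1)P_1=I+S''$. Therefore
\begin{align*}
K_1:=P_1^{-1}\Omega_1(I+\Delta_1)P_1&=(I-S')^{-1}\Lambda^2(I+S'')\\
&=\Lambda(I-S'')^{-1}(I+S')\Lambda=\Lambda\big(I+(I-S'')^{-1}S\big)\Lambda .
\end{align*}
Here
\[
\|(I-S'')^{-1}S\|\le\frac{\|S\|}{1-L\|S\|}\le\frac{\varepsilon_1}{1-2L\varepsilon_1}\le\varepsilon(1+3L\varepsilon),
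\]
which gives the claim on the numerical range of $K_1$. Construct $P_2$ and $K_2$ from $\Omega_2(I+\Delta_2)$ in the same way. Then $P=P_0\diag(P_1,P_2)$ has $\|PP^\h-I\|\le(1+r)^4-1\le5L\varepsilon$.
\end{proof}

We can now solve the pair of inequalities under purely scalar frequency conditions.

\begin{theorem}\label{thm:common}
Let $0<t\le1/2$, and let $\varepsilon>0$ satisfy
\[
L\varepsilon\le t\sigma/10,\qquad\varepsilon(1+3L\varepsilon)\le(1-t)\sin\theta .
\]
Then \eqref{lmi} is solvable with $\kappa=t\sigma/10$ and $\gamma=\sqrt{\alpha/\beta}$.
\end{theorem}
\begin{proof}
Put $\psi:=(1-t)\theta$ and let $\psi<\varphi<\theta$. Both $\T$ and $\T^{-1}$ are bounded on $\Sigma_\varphi$. For a unit vector $u$, the harmonic function $\re u^\h\T(s)u$ is at least $\alpha$ on the imaginary axis and is positive on the boundary of $\Sigma_\varphi$. By the minimum principle for bounded harmonic functions, it is at least $\alpha$ in the right half-plane and at least $\alpha(\pi/2+\varphi-|\arg s|)/\varphi$ in the two remaining wedges. Letting $\varphi\to\theta$ gives $\sym\T\ge t\alpha I$ on $\Sigma_\psi$. In the same way, $\sym\T^{-1}\ge t\beta I$ there.

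Since $\alpha=\sigma\gamma$ and $\beta=\sigma/\gamma$, averaging these two bounds yields
\begin{equation}\label{disc}
\re u^\h y\ge\mu\,e_\gamma(u,y),\qquad\mu:=t\sigma/2,\qquad\text{for }y=\T(s)u,\ s\in\Sigma_\psi .
\end{equation}
This is equivalent to the norm bound $\|(2\mu/\gamma)y-u\|^2\le(1-4\mu^2)\|u\|^2$.

Let $\Gamma\in\mathbb G_\varepsilon$. By concavity of the sine, $\varepsilon(1+3L\varepsilon)\le\sin\psi$. In particular, $\T$ has no pole in $\Sigma_{\arctan\varepsilon}\subset\Sigma_\psi$. Let $Y=\T[\Gamma]U$ and take $P$ from Lemma~\ref{lem:decouple}. The numerical ranges of $\imath K_1$ and $-\imath K_2$ lie in the half-planes $\re(e^{-\imath\psi}s)\ge0$ and $\re(e^{\imath\psi}s)\ge0$, respectively. Both half-planes are contained in $\Sigma_\psi$. Apply (F1) to $(2\mu/\gamma)\T-I$ on each block and add the results. By \eqref{rules} and \eqref{disc},
\[
\re\langle YP,UP\rangle\ge\mu\,e_\gamma(UP,YP).
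\]
Finally, $\delta:=\|PP^\h-I\|\le t\sigma/2\le1/4$, and $\|U\|_F\|Y\|_F\le\frac12e_\gamma(U,Y)$. Hence
\[
\re\langle Y,U\rangle\ge\mu(1-\delta)\,e_\gamma(U,Y)-\delta\|U\|_F\|Y\|_F\ge\frac{t\sigma}8\,e_\gamma(U,Y).
\]
Since $\varepsilon\le\kappa<t\sigma/8$, Lemma~\ref{lem:test} applies.
\end{proof}

\section{The optimal passivity radius}\label{sec:radius}

\subsection{Bounds in the frequency domain}

Three simple perturbations limit the radius of every realization.

\begin{lemma}\label{lem:upper}
Let $\M$ be a strictly passive realization of $\T$, and let $0<\rho<\rho_\M$. Then $sE-A$ is invertible and $\sym\T(s)>0$ on $\Sigma_{\arcsin\rho}$. Moreover, $\rho\le\sqrt2\,\sigma$.
\end{lemma}
\begin{proof}
For $|\delta|\le\rho$, replacing $A,B$ by $(1+\delta)A,(1+\delta)B$ is a perturbation of norm at most $\rho\|M\|$. With $s'=s/(1+\delta)$, the perturbed pencil is $(1+\delta)(s'E-A)$ and the perturbed transfer function is $\T(s')$. The points $s'$ with $\re s\ge0$ and $|\delta|\le\rho$ fill $\Sigma_{\arcsin\rho}$. This proves the first claim.

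Replacing $D$ by $D-\rho\|M\|I$ shows that $\alpha\ge\rho\|M\|$. Next put
\[
\delta:=\frac{\rho}{(1+\rho)\|M\|},\qquad\Pi:=\diag(0,I_m),\qquad M':=M(I-\delta\Pi M)^{-1}.
\]
Then $\|M'-M\|\le\rho\|M\|$. If $(x,u,y)$ satisfies \eqref{pencil} for $M$ at $s=\imath\omega$, then $(x,u-\delta y,y)$ satisfies it for $M'$. So $\re(u-\delta y)^\h y\ge0$, which means that $\beta\ge\delta$. Thus $\sigma^2\ge\rho^2/(1+\rho)\ge\rho^2/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\T$ be strictly passive of degree $n\ge1$, with any number of ports. Then
\[
\min\Big\{\frac{\sin\theta}{9},\ \frac{\sigma}{60\log_2(6n)}\Big\}\le\rho_{\rm pH}\le\rho_*\le\min\big\{\sin\theta,\ \sqrt2\,\sigma\big\}.
\]
If $h:=\sin\theta\,\log_2(6n)/\sigma\le1/100$, then also
\[
\frac{\sin\theta}{1+10\sqrt h}\le\rho_{\rm pH}\le\rho_*\le\sin\theta .
\]
Each lower bound is met or exceeded by a realization \eqref{ph} of order $n+m$.
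\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper}. For the first lower bound take $t=1/2$ and $\varepsilon=\min\{\frac13\sin\theta,\ \sigma/(20L)\}$ in Theorem~\ref{thm:common}. Theorem~\ref{thm:construct} then gives a realization with $\rho_\M(I)\ge\varepsilon/3$.

For the second take $t=\sqrt h\le1/10$ and $\varepsilon=(1-t)\sin\theta/(1+3h)$. Then $L\varepsilon\le h\sigma\le t\sigma/10$ and $L\varepsilon\le h$, so Theorem~\ref{thm:common} applies. With $\kappa=t\sigma/10$, Theorem~\ref{thm:construct} gives
\[
\frac{\sin\theta}{\rho_\M(I)}\le\frac{1+3t^2}{1-t}+\frac{20\,t}{L}\le1+10\,t .
\]
\end{proof}

\subsection{Near-optimality of port-Hamiltonian form}

Theorem~\ref{thm:main} leaves a logarithmic gap. The LMI margin $\xi$ closes it in two important cases.

\begin{theorem}\label{thm:optimal}
Let $\T$ be strictly passive of degree $n\ge1$.
\begin{itemize}
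\item[(i)] Every realization $\M$ of $\T$ and every certificate $X$ satisfy
\[
\rho_\M(X)\le5\xi\le15\,\rho_{\rm pH}.
\]
\item[(ii)] If $\T(s)^\tp=\T(s)$, in particular if $m=1$, then
\[
\xi/3\le\rho_{\rm pH}\le\rho_*\le5\xi .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $\M=\{E,A,B,C,D\}$ be a strictly passive realization of $\T$. Take $0<\rho<\rho_\M(X)$ in case (i), and $0<\rho<\rho_\M$ in case (ii). By Theorem~\ref{thm:construct} it suffices to prove that $\xi\ge\rho/5$. Dividing $E$, $M$ and $\T$ by $\|M\|$, we may assume that $\|M\|=1$. Put $\varepsilon:=\rho/5$ and $\delta:=\rho/4$, so that $\sqrt{\varepsilon^2+\delta^2}\le\rho/3$.

\emph{Step 1: a multiplier for each frequency.} Fix $\omega\in\mathbb R$ and consider the linear space of triples $(v,r,y)$ with
\[
(\imath\omega\hat E+M)v+r=\mat{0\\y},\qquad v=\mat{x\\u}.
\]
If $\|r\|\le\rho\|v\|$, then $r=\Delta v$ for some $\Delta$ with $\|\Delta\|\le\rho$, and hence $\re u^\h y\ge0$. There are triples with $r=0$ and $v\ne0$, so (F3) applies. Its multiplier is not zero, because $v$ and $y$ can be prescribed freely. Thus there is $c(\omega)>0$ such that all triples satisfy
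\begin{equation}\label{mult}
c(\omega)\re u^\h y\ge\rho^2\|v\|^2-\|r\|^2 .
\end{equation}
A scalar parameter of this kind is also used in \cite{OveV05}.

In case (i) we have $\re u^\h y=\re\big((\hat Xv)^\h(Mv+r)\big)$. This form in $(v,r)$ is independent of $\omega$. It is nonnegative when $\|r\|\le\rho\|v\|$, and it is negative for suitable $r$. Applying (F3) to it, we may take $c(\omega)$ constant.

\emph{Step 2: matrix frequencies.} Let $\Omega=\diag(\omega_j)$ and $\Theta$ be as in \eqref{class}. We treat both $\Gamma=\imath\Omega\Theta^{-1}$ and $\Gamma=\imath\Theta^{-1}\Omega$. These two matrices are similar, and by Lemma~\ref{lem:upper} the pencil $sE-A$ is invertible on $\Sigma_{\arctan\varepsilon}$, which contains their eigenvalues. Given $U$, let $V$ and $Y=\T[\Gamma]U$ be as in \eqref{sylv}. Put $V'=V$ for the first choice of $\Gamma$ and $V'=V\Theta^{-1}$ for the second. Define
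\[
U':=U-\delta Y,\quad Y':=Y-\delta U,\quad Z:=\mat{V\\U},\quad Z':=\mat{V'\\U'},
\]
and let $R$ be the residual in
\[
\imath\hat EZ'\Omega+MZ'+R=\mat{0\\Y'} .
\]
Since $MZ=\mat{-EV\Gamma\\Y}$, both $EV\Gamma$ and $Y$ have Frobenius norm at most $\|Z\|_F$. For the two choices of $\Gamma$ we find, respectively,
\begin{align*}
R&=M(Z-Z')+\mat{EV\Gamma(I-\Theta)\\-\delta U},&\|Z-Z'\|_F&\le\delta\|Z\|_F,\\
R&=M(Z-Z')+\mat{0\\-\delta U},&\|Z-Z'\|_F&\le\sqrt{\varepsilon^2+\delta^2}\,\|Z\|_F .
\end{align*}
Either way, $\|R\|_F\le\frac7{12}\rho\|Z\|_F$ and $\|Z'\|_F\ge\frac23\|Z\|_F$.

Let $\mathcal C$ be the positive diagonal operator on $\C^{m\times k}$ that multiplies column $j$ by $c(\omega_j)$. Summing \eqref{mult} over the columns gives
\[
\re\langle\mathcal CY',U'\rangle\ge\rho^2\|Z'\|_F^2-\|R\|_F^2>0\qquad(U\ne0).
\]
So the map $U\mapsto U'$ is invertible, and
\begin{equation}\label{weighted}
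\sym(\mathcal C\mathcal S_\Gamma)\ge0,\qquad\text{where }\ \mathcal S_\Gamma:=(\T[\Gamma]-\delta I)(I-\delta\T[\Gamma])^{-1}.
\end{equation}

\emph{Step 3: removing the weight.} Let $\Gamma=\imath\Omega\Theta^{-1}\in\mathbb G_\varepsilon$. We claim that $\mathcal H:=\sym\mathcal S_\Gamma\ge0$. In case (i) this is \eqref{weighted}, since $\mathcal C$ is a multiple of the identity.

In case (ii), $\Gamma^\tp=\imath(\Theta^\tp)^{-1}\Omega$ is of the second type in Step~2, with the same $\Omega$ and hence the same $\mathcal C$. By \eqref{rules} and the symmetry of $\T$, we have $\mathcal S_{\Gamma^\tp}=\mathcal S_\Gamma^\tp$. Transposing \eqref{weighted} for $\Gamma^\tp$ gives $\sym(\mathcal S_\Gamma\mathcal C)\ge0$. Adding this to \eqref{weighted} for $\Gamma$ gives
\[
\mathcal C\mathcal H+\mathcal H\mathcal C\ge0 .
\]
Evaluating this form at the eigenvectors of $\mathcal H$ shows that $\mathcal H\ge0$.

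In both cases we have proved that $\re\langle Y-\delta U,U-\delta Y\rangle\ge0$, that is,
\[
\re\langle Y,U\rangle\ge\frac{\delta}{1+\delta^2}\,e_1(U,Y).
\]
Since $\delta/(1+\delta^2)\ge4\rho/17>\varepsilon$, Lemma~\ref{lem:test} with $\kappa=\varepsilon$ gives $\xi\ge\rho/5$.
\end{proof}

\begin{remark}{\rm
The competitors in Theorem~\ref{thm:optimal} may have any number of redundant differential or algebraic states. In the two cases covered, such states cannot improve on the best pH realizations of order $n+m$ by more than a factor $15$.}
\end{remark}

\section{Other radii}\label{sec:other}

\subsection{Perturbations of $E$}

Let $\tilde\rho_\M$ be the infimum of those $t$ for which strict passivity can be destroyed by a perturbation
\[
E\mapsto(I+\Delta_1)E(I+\Delta_2),\qquad M\mapsto M+\Delta,
\]
with $\|\Delta_1\|,\|\Delta_2\|\le t$ and $\|\Delta\|\le t\|M\|$. This includes relative errors in the entries of the diagonal matrix $E$ in \eqref{ph}, however widely those entries are spread.

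\begin{lemma}
Every strictly passive model satisfies $\rho_\M/5\le\tilde\rho_\M\le\rho_\M$.
\end{lemma}
\begin{proof}
The upper bound is clear. Let $t\le\rho_\M/5\le1/5$ and $P_i=\diag(I+\Delta_i,I_m)$. The perturbed model is equivalent to the model with the original $E$ and with the matrix $P_1^{-1}(M+\Delta)P_2^{-1}$. This matrix differs from $M$ by at most
\[
\Big(\frac{1+t}{(1-t)^2}-1\Big)\|M\|\le\frac{35}8\,t\,\|M\|<\rho_\M\|M\| .
\]
\end{proof}

Thus \eqref{main}, Theorem~\ref{thm:optimal}(ii) and Theorem~\ref{thm:sharp} below also hold for $\tilde\rho_\M$, with constants changed by at most a factor $5$.

\subsection{The absolute radius and standard realizations}

The model $\{t^2E,t^2A,tB,tC,D\}$ realizes $\T$ for every $t>0$. A perturbation $\Delta$ of this model acts on $\M$ as
\[
\diag(t^{-1}I,I_m)\,\Delta\,\diag(t^{-1}I,I_m).
\]
As $t\to\infty$, only the perturbation of $D$ survives. The absolute radius therefore tends to its upper bound $\alpha$, whichever strictly passive $\M$ we start from. This is why some normalization is needed.

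For a standard realization, each pole $\lambda$ of $\T$ is an eigenvalue of $A$. Hence $\|M\|\ge|\lambda|$, and adding $|\re\lambda|I$ to $A$ destroys asymptotic stability. It follows that
\begin{equation}\label{standard}
\rho_\M\le\frac{\min|\re\lambda|}{\max|\lambda|}\qquad\text{if }E=I,
\end{equation}
where the extrema are taken over the poles. Theorem~\ref{thm:main} shows that descriptor form removes this dependence on the spread of the time scales.

\section{An example: the logarithm is necessary}\label{sec:example}

We add a constant to an all-pass function with widely separated real poles:
\[
\T_{n,q}(s):=3+\prod_{k=1}^n\frac{q^k-s}{q^k+s},\qquad q>1 .
\]
This is a real, scalar, strictly passive transfer function of degree $n$.

\begin{theorem}\label{thm:sharp}
For every $n\ge1$ and all sufficiently large $q$, the function $\T_{n,q}$ has $\sigma=1/\sqrt2$, $\theta\ge\pi/4$ and
\[
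\frac1{85\log_2(6n)}\le\rho_*\le\frac{120\,\pi}{\ln(n+1)} .
\]
Each of its strictly passive standard realizations has $\rho_\M\le q^{1-n}$.
\end{theorem}
\begin{proof}
Write $\T=\T_{n,q}$. The frequency response fills the circle $|z-3|=1$, so $\alpha=2$ and $\beta=1/4$. On $\Sigma_{\pi/4}$ each factor of the product has modulus at most $\tan(3\pi/8)=1+\sqrt2$. At any given $s$, all factors but at most one have modulus at most $(1+q^{-1/2})/(1-q^{-1/2})$. For large $q$ the product therefore has modulus less than $3$ on $\Sigma_{\pi/4}$, and $\theta\ge\pi/4$. The lower bound now follows from Theorem~\ref{thm:main}, and the last claim from \eqref{standard}.

For the upper bound, Theorem~\ref{thm:optimal}(ii) gives $\rho_*\le15\,\rho_{\rm pH}$. So it suffices to show that every normalized pH realization with $\sym M>0$ has $\eta:=\rho_\M(I)\le8\pi/\ln(n+1)$.

Let $e$ be the last unit vector. For imaginary $s$ there are vectors $v(s)$ and $w(s)$, both with last entry $1$, such that
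\[
(s\hat E+M)v(s)=\T(s)e,\qquad w(s)^\h(s\hat E+M)=\T(s)e^\h .
\]
Taking real parts of the associated quadratic forms, and using $\re\T(s)\le4$, we see that $\|v(s)\|^2$ and $\|w(s)\|^2$ are at most $4/(\eta\|M\|)$. For $s\ne s'$ we eliminate $\hat E$ from
\[
w(s')^\h(s\hat E+M)v(s)=\T(s),\qquad w(s')^\h(s'\hat E+M)v(s)=\T(s').
\]
This gives a factorization of the kind used in the Loewner framework \cite{MayA07}:
\[
\ell(s',s):=\frac{s\T(s')-s'\T(s)}{s-s'}=w(s')^\h Mv(s).
\]
The left-hand side does not depend on the realization. By (F2), every matrix of its values at two disjoint sets of imaginary points is a Schur multiplier of norm at most $4/\eta$.

Put $s_j=\imath q^{j+1/2}$ for $0\le j\le n$, and $p=\lceil n/2\rceil$. As $q\to\infty$, we have $\T(s_j)\to3+(-1)^j$, and so $\ell(s_j,s_k)\to3+(-1)^{\min(j,k)}$ for $j\ne k$. Take the row indices $j=0,2,\dots,2p-2$ and the column indices $k=1,3,\dots,2p-1$. The limit is then $3+\sgn(k-j)$. Choose $q$ so large that $[\ell(s_j,s_k)]$ differs from this limit by a multiplier of norm at most $1$. Then $[\sgn(k-j)]$ has multiplier norm at most $4/\eta+4\le8/\eta$.

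Apply this multiplier to the $p\times p$ matrix $[1/(k-j)]$. That matrix is a section of the Toeplitz operator with coefficients $1/(2l+1)$, $l\in\mathbb Z$, whose symbol has constant modulus $\pi/2$. So its norm is at most $\pi/2$. Its image $[1/|k-j|]$ has positive entries, and each of its row sums is at least
\[
1+\frac13+\dots+\frac1{2p-1}\ge\frac12\ln(n+1).
\]
Thus the image has norm at least $\frac12\ln(n+1)$, and $8/\eta\ge\ln(n+1)/\pi$.
\end{proof}

In particular, no positive function of $\theta$ and $\sigma$ that is nondecreasing in $\theta$ can bound $\rho_*$ from below for all degrees.

\section{Conclusion}\label{sec:conclusion}

We have determined the best relative passivity radius of descriptor realizations of a strictly passive transfer function, up to a factor that is logarithmic in the degree, and we have shown that this factor occurs. The realizations that achieve the lower bound are port-Hamiltonian, with diagonal $E$ and with a dissipation matrix that is a multiple of the identity. They are obtained from an LMI. For symmetric transfer functions, and for certified radii in general, no descriptor realization improves on them by more than an absolute constant.

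Several questions remain open. We do not know whether the symmetry assumption in Theorem~\ref{thm:optimal}(ii) can be dropped, and we have not optimized the constants. Our lower bounds also hold for real perturbations, but the bound $\sin\theta$ and the upper bound in Theorem~\ref{thm:sharp} use complex ones. Finally, additive perturbations of $E$, and improper or non-strictly passive transfer functions, require other perturbation structures and are not treated here.

\end{document}
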